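# The Price of Fair Near Neighbor Search: Tight Time–Space Trade-offs in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal requirement for fair similarity search is that points at the same distance from the query are equally likely to be returned. We determine what this requirement costs in $c$-approximate near neighbor search. The best known worst-case query time was $n^{O(\log\log c/\log c)}$, against $n^{O(1/c^2)}$ for Euclidean search without fairness.

We give Euclidean data structures that use space $n^{1+\sigma+o(1)}$, for any $\sigma\ge0$, and return a uniform point of a true ball around the query in time $n^{O(1/(c+\sigma c^2))}$. We prove that this exponent is optimal up to a constant factor for data structures with a constant depth of adaptivity, a class that includes locality-sensitive hashing and filtering. In Hamming space the optimal balanced exponent is $\Theta(c^{-2/3})$. We also obtain data structures for weighted and for independent sampling, and an $\Omega(\log n/\log\log n)$ lower bound for polynomial space in the unrestricted cell-probe model.

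## 1 Introduction

A similarity search index often has many acceptable answers, and its choice among them determines who is recommended or inspected. Let $S$ be a set of $n$ points in a metric space with distance $\mathcal D$. Write $B_S(q,r)$ for the points of $S$ within distance $r$ of $q$, and $b_S(q,r)$ for their number. In the approximate near neighbor (ANN) problem, a query with $B_S(q,r)\neq\emptyset$ may be answered by any point of $B_S(q,cr)$. Locality-sensitive hashing (LSH) does this in time $n^{\rho+o(1)}$, with $\rho=1/c^2$ in Euclidean space and $\rho=1/c$ in Hamming space [2, 13].

Two ways of making the answer fair were proposed in 2019.

- Aumüller, Pagh and Silvestri [6] sample uniformly from $B_S(q,r)$. Their query time has an extra term $b_S(q,cr)/b_S(q,r)$, which can be linear in $n$.
- Har-Peled and Mahabadi [11] show that this term disappears if one samples from an unspecified set between $B_S(q,r)$ and $B_S(q,cr)$. As observed in [6], two points at the same distance can then be returned with probabilities $\Omega(1)$ and $O(1/n)$.

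Can a data structure be as fast as LSH on every input and still treat equidistant points equally? If not, what is the cost?

For the upper bounds we relax the radius, as in [1], but insist on an exact ball.

**Definition 1.** The *fair ANN sampling problem* asks for a data structure that answers any fixed query $q$ with $B_S(q,r)\ne\emptyset$ by a radius $s\in[r,cr]$ and a point $p$. Conditioned on $s$, the point $p$ must be uniform in $B_S(q,s)$.

Thus all $r$-near points have the same chance, equidistant points have the same chance, and no point is favored over a closer one. As in [6], there is a second version in which answers are independent.

**Definition 2.** The *fair ANN independent sampling problem* makes the same demand for any fixed sequence of at most $n$ such queries. Conditioned on all the radii, the returned points must be independent and uniform in their balls.

Both definitions allow an error of $O(n^{-3})$ in total variation. Our lower bounds assume much less.

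**Definition 3.** A data structure is *$\Gamma$-impartial* if, whenever $B_S(q,r)\neq\emptyset$, there are numbers $0\le\gamma_p\le\Pr[p\text{ is returned}]$ for $p\in B_S(q,cr)$ with two properties. They sum to at least $1/2$, and $\gamma_p\le\Gamma\gamma_{p'}$ whenever $\mathcal D(q,p)=\mathcal D(q,p')$.

A solution to Definition 1 is $1$-impartial: subtract the error bound from each ideal probability and truncate at zero.

### 1.1 Results

Our main result is that, for $c\ge2$ and $\sigma\ge0$, the optimal query exponent of Euclidean fair ANN sampling in space $n^{1+\sigma+o(1)}$ is
$$\Theta\!\left(\frac1{c+\sigma c^2}\right).$$
The lower bound refers to data structures of constant depth, defined in Section 2.3. Without fairness, the exponent is $O(1/c^2)$ at $\sigma=0$, and it reaches zero at $\sigma=O(1/c^2)$ [4, 9]. With fairness, it is $\Theta(1/c)$ at $\sigma=0$, and no polynomial amount of space makes it zero.

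- Section 3 builds a filter whose keys support additive estimates of distances from the query, including distances much larger than $r$.
- Section 4 proves the Euclidean upper bound (Theorems 1 and 2) and an exponent $O(c^{-2/3})$ for Hamming space (Theorem 3). Theorem 1 also handles smoothly decreasing weights, addressing the weighted case left open in [5, 6].
- Section 5 treats independent sampling (Theorem 4). For every fixed $\varepsilon\in(0,1)$ and large $c$, space $n^{1+\varepsilon}$ gives query exponent $c^{-\Omega(\varepsilon)}$. For $\sigma\ge2$ we obtain the optimal $O(1/(\sigma c^2))$.
- Section 6 proves the matching lower bounds in both metrics, even for $n^{o(1)}$-impartial structures (Theorem 5). It also shows that unrestricted structures of polynomial size need $\Omega(\log n/\log\log n)$ probes (Theorem 6), whereas $O(1)$ probes suffice for ANN [13, 16].

### 1.2 Previous work

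*Fair near neighbors.* Independent range sampling originates in low dimensions [12]. The high-dimensional results of [6, 11] are combined in [5]. The closest work is by Andoni, Haris, Kelman and Onak [1, Section 6]. They run an exact sampler on concentric annuli and obtain independent samples with query exponent $\beta=\Theta(\log\log c/\log c)$ in space $\tilde O(n^{1+\beta})$.

*Kernel methods.* Hashing-based kernel density estimators [7, 8] have costs polynomial in the inverse of the mean kernel value. For our weights this mean can be $1/n$, so those exponents do not tend to zero as $c$ grows.

*Techniques.* Our filter is a variant of Euclidean ball filters [2, 14], evaluated in blocks as in [6, 9]. We use exponential ranks [10], a weighted form of the random ranks in [6]. We also use slice sampling [17], sampling from a union [11, 15], and a hierarchy of random centers in the style of [20].

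The lower bounds build on Panigrahy, Talwar and Wieder [19]. Lemma 4 is a version, for small success probabilities, of a bound in [3, 19]. Lemma 5 uses the cell sampling method of [19] to compare two query distributions.

### 1.3 Discussion of assumptions

Queries are fixed independently of the random choices. Our constructions spend $n^{1+o(1)}$ time per stored key, so they are much slower to build than LSH tables. The lower bounds allow unlimited preprocessing and use no conjectures. The polynomial ones do require bounded depth, which excludes long adaptive walks in trees or graphs. For Definition 2 our bounds match only when the space is large.

## 2 Preliminaries

### 2.1 Notation

In Sections 2–5 we scale distances so that $r=1$. Parameters such as $c,\theta,\lambda$ are constants and $n\to\infty$. We use real arithmetic and suppress a factor of the dimension in time and space bounds. We write $x_+=\max(x,0)$. "With high probability" means with probability $1-O(n^{-5})$, and $\ell=\lceil C\ln n\rceil$ for a sufficiently large constant $C$.

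### 2.2 Weighted sampling

A function $w:[0,c]\to(0,\infty)$ is *$\lambda$-smooth* if it is non-increasing, $w(s)\le n^{\lambda(t-s)}w(t)$ for $s\le t$, and $w(c)\le w(1)/n$. We extend it by $w(t)=w(c)$ for $t>c$.

A *$w$-sample* is a point $p\in B_S(q,c)$ drawn with probability $w(\mathcal D(q,p))/Z$, where $Z$ is the normalizing sum. If $B_S(q,1)\ne\emptyset$, then $Z\ge w(1)$, and so
$$\sum_{p\in S}w(\mathcal D(q,p))\le Z+nw(c)\le2Z.\tag{1}$$

The weight $w_c(t)=n^{-(t-1)_+/(c-1)}$ is $1/(c-1)$-smooth, and a $w_c$-sample $p$ solves Definition 1. To see this, draw $u$ uniformly from $(0,w_c(\mathcal D(q,p))]$ and report the largest $s\le c$ with $w_c(s)\ge u$. Then $s\ge1$. The pair $(p,u)$ has constant density, so given $u$, the point $p$ is uniform in $B_S(q,s)$.

### 2.3 The probing model

The memory has $\Sigma$ cells of $\omega$ bits, and its content may depend arbitrarily on $S$. A data structure has *width $T$ and depth $k$* if a query runs $T$ threads, each of which makes at most $k$ adaptive probes and then names a point of $S$. The answer must be one of the named points, or a failure symbol. The rule that selects it is arbitrary and may even depend on all of $S$. Computation and shared random bits are free.

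The case $T=1$ is the usual cell-probe model. Standard LSH, locality-sensitive filters and all our structures have constant depth, since a thread finds one bucket by perfect hashing and reads or samples one entry. Their width is at most the square of their query time.

## 3 Filters that estimate distances

The main idea is to let the key of $q$ encode a noisy copy of a random projection of $q$. A data point near $q$ can list the possible keys cheaply. A distant point cannot, but its distance from $q$ can still be estimated from the key.

*Construction.* Fix $\theta>0$ and put
$$R=\ln\ln n,\qquad b=\lceil\sqrt{\ln n}\rceil,\qquad \nu=\lceil2\theta R^2\ln n/b\rceil,\qquad\eta=b^{-1/4},\qquad\Lambda=4R\sqrt b.$$
Let $V$ be the volume of a ball of radius $R\sqrt b$ in $\mathbb R^b$. Independently for each block $j\le\nu$, choose a matrix $G_j$ with $b$ rows and standard Gaussian entries. Also choose $\lceil\Lambda^b/V\rceil$ independent uniform *generators* in $[0,\Lambda)^b$. Their translates by $\Lambda\mathbb Z^b$ are the *codewords* of the block.

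A *key* $y=(y_1,\dots,y_\nu)$ consists of one codeword per block. The key $\kappa(q)$ takes in each block the codeword with
$$(b-1)R^2\le\|y_j-G_jq\|^2\le bR^2$$
whose generator comes first. If some block has no such codeword, then $\kappa(q)=\bot$. Define $\Delta(\bot,p)=\infty$ and
$$\Delta(y,p)=\max_j\sqrt{\big(\|y_j-G_jp\|^2/b-R^2-\eta\big)_+},\qquad Y_a(p)=\{y:\Delta(y,p)\le a\}.$$

Since $V\ge(2R)^b$, a block has at most $(2\sqrt b)^b+1=n^{o(1)}$ generators. Hence $\kappa$ and $\Delta$ take time $n^{o(1)}$. For $a\le c$, the product set $Y_a(p)$ can be listed in time $n^{o(1)}(1+|Y_a(p)|)$.

**Lemma 1.** *For all points $q,p,p'$ the following hold.*

*(a) For $a\le c$, we have $\mathrm E|Y_a(p)|\le n^{\theta a^2+o(1)}$.*

*(b) If $p$ and $p'$ are within distance $c$ of $q$, then with probability at least $4^{-\nu}=n^{-o(1)}$ both $\Delta(\kappa(q),p)\le\mathcal D(q,p)$ and $\Delta(\kappa(q),p')\le\mathcal D(q,p')$.*

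*(c) Let $t=\min(\mathcal D(q,p),c)$. For $0\le x\le t$ and $\lambda>0$,*
$$\Pr[\Delta(\kappa(q),p)\le t-x]\le n^{-\theta x^2/4+o(1)},\qquad \mathrm E\,n^{\lambda(t-\Delta(\kappa(q),p))_+}\le n^{\lambda^2/\theta+o(1)}.$$

*Proof.* (a) Comparing volumes, a block contributes at most $2(1+(a^2+\eta)/R^2)^{b/2}$ codewords in expectation. Multiply over the independent blocks.

(b) The shell defining $\kappa(q)$ has volume at least $(1-e^{-1/2})V$, so it contains a codeword with probability above $0.3$. The generators are uniform modulo $\Lambda$. Therefore this event and the offset $\xi_j=y_j-G_jq$ are independent of $G_j$.

Put $t_0=\mathcal D(q,p)$. Given $\xi_j$, we have $y_j-G_jp=\xi_j+t_0g_j$ with $g_j$ standard Gaussian. The squared norm of this vector has mean at most $b(R^2+t_0^2)$ and variance $4t_0^2\|\xi_j\|^2+2bt_0^4=O(bR^2)$. By Chebyshev's inequality, it exceeds $b(R^2+\eta+t_0^2)$ with probability $O(R^2/\sqrt b)=o(1)$. The same holds for $p'$. So each block succeeds with probability at least $1/4$.

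(c) Condition on $\kappa(q)\neq\bot$ and on $\xi=(\xi_j)_j$. Let $D=\nu b$ and $X=\|\xi+t_0g\|^2$, where $g=(g_j)_j$. Put $s^2=(t-x)^2+\eta+R^2/b$, so that $s=t-x+o(1)$. If $s\ge t$, then $x=o(1)$ and the first bound is trivial. Otherwise, $\Delta\le t-x$ implies $X\le\mathrm EX-D(t_0^2-s^2)$. For $u\ge0$,
$$\ln\mathrm Ee^{-uX}=-\frac D2\ln(1+2ut_0^2)-\frac{u\|\xi\|^2}{1+2ut_0^2}\le-u\,\mathrm EX+u^2Dt_0^2(t_0^2+2R^2).$$
Optimizing over $u$ bounds the probability by
$$\exp\left(-\frac{D(t_0^2-s^2)^2}{4t_0^2(t_0^2+2R^2)}\right)\le\exp\left(-\frac{D(t_0-s)^2}{4(t_0^2+2R^2)}\right).$$
The right side decreases in $t_0$, so we may replace $t_0$ by $t\le c$. As $D/(c^2+2R^2)\ge(1-o(1))\theta\ln n$, the first bound follows. The second follows by integrating over $x$ and using $\lambda x-\theta x^2/4\le\lambda^2/\theta$. ∎

## 4 Fair near neighbor sampling

An ordinary filter structure for radius $c$ would store each point under $n^{\theta c^2}$ keys. We keep only the keys that a query close to the data can produce, and for each of them only a short list of likely winners.

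An *estimator* is a random triple $(\kappa,\Delta,K)$ consisting of a key map, nonnegative distance estimates, and a finite set of keys. It *covers* $p$ for the query $q$ if $\kappa(q)\in K$ and $\Delta(\kappa(q),p)\le\mathcal D(q,p)$. It *serves* $q$ with parameters $\pi\le1\le H$ if:

- (E1) every $p\in B_S(q,c)$ is covered with probability at least $\pi$;
- (E2) every $p\in S$, with $t=\min(\mathcal D(q,p),c)$, satisfies $\mathrm E\big[\mathbf 1_{\kappa(q)\in K}\,n^{\lambda(t-\Delta(\kappa(q),p))_+}\big]\le H$.

In Euclidean space we use *anchored* estimators. Choose a set of anchors $p^*$, each with a radius $a\le c$, and let $K$ be the union of the sets $Y_a(p^*)$. If $|K|$ exceeds $2\cdot4^\nu$ times its expectation, replace $K$ by $\emptyset$. By Lemma 1 with $p'=p^*$ and Markov's inequality, this estimator serves every query within the radius of some anchor, with
$$\pi=n^{-o(1)},\qquad H=n^{\lambda^2/\theta+o(1)}.\tag{2}$$
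An anchor of radius $a$ accounts for $n^{\theta a^2+o(1)}$ keys.

*Construction.* Let $w$ be $\lambda$-smooth. Give each $p\in S$ an independent exponential rank $E_p$ of mean $1$. Take $L=\lceil4\ell/\pi\rceil$ independent copies of the estimator. For each copy and each $y\in K$, store the $M=\lceil320H\ln n/\pi\rceil$ points with the smallest *score* $E_p/w(\Delta(y,p))$, or all points if $M>n$.

*Query.* Read the list of $\kappa(q)$ in every copy where it exists. Among the listed points within distance $c$, return the one minimizing $E_p/w(\mathcal D(q,p))$.

Define the *mass* of a copy as $\mathbf 1_{\kappa(q)\in K}\sum_{p\in S}w(\Delta(\kappa(q),p))$. A copy is *heavy* if its mass exceeds $32HZ/\pi$.

**Lemma 2.** *Suppose that $B_S(q,1)\ne\emptyset$ and that the estimator serves $q$. With high probability:*

*(a) each point of $B_S(q,c)$ is covered by at least $2\ell$ copies, and fewer than $\ell$ copies are heavy;*

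*(b) the query returns the minimizer $p^\circ$ of $E_p/w(\mathcal D(q,p))$ over $B_S(q,c)$.*

*The point $p^\circ$ is a $w$-sample.*

*Proof.* Smoothness gives $w(\Delta)\le w(t)n^{\lambda(t-\Delta)_+}$. By (E2) and (1), the expected mass is at most $2HZ$. So a copy is heavy with probability at most $\pi/16$. Part (a) follows from (E1) and Chernoff bounds. It does not involve the ranks.

The variables $E_p/w(\mathcal D(q,p))$ are independent exponentials with rates $w(\mathcal D(q,p))$. Hence $p^\circ$ is a $w$-sample, and the minimum is at most $5\ln n/Z$ with high probability.

In a copy with $\kappa(q)\in K$ that is not heavy, the number of scores at most $5\ln n/Z$ is a sum of independent indicators with mean at most $160H\ln n/\pi$. It exceeds $M$ with probability below $n^{-50}$. By (a), each point of $B_S(q,c)$ is covered by some non-heavy copy. Fix one such copy per point and take a union bound over them. In the copy fixed for $p^\circ$, its score is at most $E_{p^\circ}/w(\mathcal D(q,p^\circ))\le5\ln n/Z$. So $p^\circ$ is listed, and it is returned. ∎

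**Theorem 1.** *Let $\theta>0$ and let $w$ be $\lambda$-smooth. In Euclidean space there is a data structure that, for any fixed query with $B_S(q,1)\ne\emptyset$, returns a $w$-sample up to error $O(n^{-5})$. Its query time is $n^{\rho+o(1)}$ and its space is $n^{1+\theta+\rho+o(1)}$, where $\rho=\lambda^2/\theta$. In particular, it solves fair ANN sampling with*
$$\rho=\frac1{\theta(c-1)^2}.$$

*Proof.* Make every data point an anchor of radius $1$. The query reads $LM$ entries, and each copy stores $M$ entries for each of $n^{1+\theta+o(1)}$ keys. Apply (2), Lemma 2 and Section 2.2. ∎

For example, take the exponential kernel $w(t)=n^{-\lambda t}$, with $\theta=\lambda$ and $c=1+2/\lambda$. We can then sample in time $n^{\lambda+o(1)}$ whenever the *largest* kernel value is at least $n^{-\lambda}$, even if the mean is below $1/n$.

### 4.1 Nearly-linear space

If many points surround the query, a small random set of anchors suffices. If few do, we can list $B_S(q,1)$ exactly. Let $c\ge2$ and $\theta=\lambda=1/(c-1)$. Call $q$ *dense* if $b_S(q,a)\ge n^{2\theta a^2}$ for some integer $a\ge1$. Any such $a$ is at most $(2\theta)^{-1/2}\le c$.

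*Construction.* The first part consists of $L$ independent filters with parameter $16\theta$, where $\pi$ and $L$ are computed for that parameter. In each filter, every $p\in S$ is stored once, under $\kappa(p)$.

For the second part, and for each positive integer $a\le(2\theta)^{-1/2}$, make each point an anchor of radius $a$ independently with probability $\min(1,5n^{-2\theta a^2}\ln n)$. Build the structure of Lemma 2 for $w_c$ with parameter $\theta$.

*Query.* In each filter of the first part, scan the buckets in $Y_1(q)$. Abort a scan after $n^{16\theta+o(1)}$ steps. If fewer than $\ell$ scans abort, return radius $1$ and a uniform choice among the distinct points of $B_S(q,1)$ found. Otherwise use the second part.

**Theorem 2.** *For $c\ge2$, Euclidean fair ANN sampling can be solved in space $n^{1+o(1)}$ and time $n^{16/(c-1)+o(1)}$. Consequently, for every $\sigma\ge0$, space $n^{1+\sigma+o(1)}$ suffices for query exponent $O(1/(c+\sigma c^2))$.*

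*Proof.* With high probability there are $\tilde O(n^{1-2\theta a^2})$ anchors of radius $a$; otherwise declare failure. A copy therefore has at most $n^{1-\theta+o(1)}$ keys, each with a list of length $n^{\theta+o(1)}$. This gives the space bound. The time bound is immediate.

Apply Lemma 1 with the roles of $p$ and $q$ exchanged. With high probability, every point of $B_S(q,1)$ lies in a bucket of $Y_1(q)$ in at least $2\ell$ filters. So the first part is correct whenever it is used.

Suppose $q$ is not dense. For an integer $a\le c$, the expected number of scanned points at distance in $(a-1,a]$ is at most
$$n^{2\theta a^2-4\theta(a-2)_+^2+o(1)}\le n^{16\theta+o(1)}.$$
The same bound, with $a=\lfloor c\rfloor+1$, covers all remaining points, because then $n\le n^{2\theta a^2}$. The expected number of keys is also $n^{16\theta+o(1)}$. Set the abort threshold to $16/\pi$ times this bound on the expected work. Then the first part is used with high probability.

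Suppose $q$ is dense. With high probability it lies within the radius of an anchor, so the second part is also correct. The choice between the parts is independent of the second part, and a mixture of distributions allowed by Definition 1 is again allowed.

For the last claim, use this structure if $\sigma<2/(c-1)$. Otherwise use Theorem 1 with $\theta=\sigma/2$, for which $\rho\le\sigma/2$. ∎

### 4.2 Hamming space

Here $\mathcal D$ is the Hamming distance divided by $r$. Let $c\ge2$, $\lambda=1/(c-1)$ and $\theta=\lambda^{2/3}$.

*Construction.* For each coordinate $i$, draw independent Poisson variables $N_i,N_i'$ of mean $\theta\ln n/r$. The key $\kappa(q)$ is the restriction of $q$ to $\{i:N_i+N'_i>0\}$, and $K=\kappa(S)$. For $y\in K$, let $\bar p$ be the first data point that agrees with $y$ on $\{i:N_i>0\}$. Put $\epsilon_i=1$ if $p_i=\bar p_i$ and $\epsilon_i=-1$ otherwise, and define
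$$\hat D=\mathcal D(\bar p,p)+\frac1{\theta\ln n}\sum_{i:\,N_i'>0,\ y_i\ne\bar p_i}N_i'\epsilon_i,\qquad\Delta(y,p)=(\hat D-2)_+.$$
Use this estimator in the structure of Lemma 2, with weight $w_c$.

**Theorem 3.** *For $c\ge2$, fair ANN sampling in Hamming space can be solved in time $\tilde O(n^\rho)$ and space $\tilde O(n^{1+\rho})$, where $\rho=10(c-1)^{-2/3}$.*

*Proof.* Let $p^*\in B_S(q,1)$. For $y=\kappa(q)$, the point $\bar p$ depends only on the variables $N_i$. A point at distance $t$ agrees with $q$ on $\{i:N_i>0\}$ with probability $n^{-\theta t}$. So the *bad* event that $\bar p$ exists and $\mathcal D(q,\bar p)>4/\theta$ has probability at most $n^{-3}$. Since $n^{\lambda c}\le n^2$, this event contributes at most $1$ to (E2).

Fix the $N_i$ so that $\bar p$ exists and the bad event does not occur. Then $\mathrm E\hat D=\mathcal D(q,p)$. The Poisson moment generating function and the inequality $e^x-1-x\le x^2$ for $|x|\le1$ give
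$$\ln\mathrm E\,n^{\lambda(\mathcal D(q,p)-\hat D)}\le\mathcal D(q,\bar p)\cdot\theta\ln n\cdot(\lambda/\theta)^2\le4\theta\ln n.$$
Hence (E2) holds with $H=2+n^{2\lambda+4\theta}=O(n^{6\theta})$.

With probability at least $n^{-2\theta}$, we have $N_i=N'_i=0$ wherever $q$ and $p^*$ differ, and then $\kappa(q)\in K$. Condition on this event and on any values of the $N_i$ outside the bad event. The mean of $\hat D$ is then at most $\mathcal D(q,p)+1$, and its variance is at most $4/(\theta^2\ln n)=o(1)$. So (E1) holds with $\pi=n^{-2\theta}/2$. Finally, $|K|\le n$ and $LM=\tilde O(n^{10\theta})$. ∎

## 5 Fair near neighbor independent sampling

For independence we store whole buckets and sample from them at query time. If a bucket is too large, the query has many points nearby. It can then move to a larger scale, where fewer anchors are needed.

*Construction.* Fix an integer $g\ge1$. Put $c_0=c^{1/g}$, $c_1=(c_0+1)/2$, $w=w_{c_1}$ and $\lambda=1/(c_1-1)$.

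Level $j\in\{0,\dots,g-1\}$ measures distances in units of $r_j=c_0^j$. Each point becomes an anchor of radius $1$ at this level independently with probability $\min(1,5n^{-j/g}\ln n)$. Take $L$ copies of the anchored estimator, using Lemma 1 with $c_0$ in place of $c$.

The *bucket* of $y\in K$ is $\{p\in S:\Delta(y,p)\le c_1\}$. If it has more than $32Hn^{(j+1)/g}/\pi$ points, store only an overflow mark. Otherwise store it with weights $w(\Delta(y,p))$, their sum, and an alias table for sampling.

*Query.* Use the first level at which fewer than $\ell$ of the query's buckets overflow. Treat missing buckets as empty. Discard the overflowing buckets, and then the $\ell$ remaining buckets of largest weight. Repeat the following for at most $\lceil160HL\ln n/\pi\rceil$ rounds.

1. Draw an entry $p$ from the remaining buckets with probability proportional to its weight.
2. Compute the total weight $W(p)$ of $p$ in these buckets by evaluating $\Delta$ in each copy.
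3. If $\mathcal D(q,p)\le c_1$, accept $p$ with probability $\min(1,w(\mathcal D(q,p))/W(p))$.

Return the first accepted point, with a radius chosen as in Section 2.2.

**Theorem 4.** *For every integer $g\ge1$ and every $\theta>0$, Euclidean fair ANN independent sampling can be solved in time $n^{\rho+o(1)}$ and space $n^{1+1/g+\theta+\rho+o(1)}$, where*
$$\rho=\frac4{\theta(c^{1/g}-1)^2}.$$

*Proof.* With high probability, level $j$ has $\tilde O(n^{1-j/g})$ anchors; otherwise declare failure. The time and space bounds then follow from (2).

Since $\lambda(c_0-c_1)=1$, Lemma 1(c) and Markov's inequality show that a point beyond distance $r_{j+1}$ lies in the query's bucket with probability at most $H/n$. The expected size of that bucket is therefore at most $b_S(q,r_{j+1})+H$. If $b_S(q,r_{j+1})<n^{(j+1)/g}$, it overflows with probability at most $\pi/16$, and with high probability the query does not pass level $j$. The last level never overflows.

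So the chosen level satisfies $b_S(q,r_j)\ge n^{j/g}$. At every level with this property, $q$ has an anchor within distance $r_j$ with high probability, and Lemma 2(a) applies with $c_1$ in place of $c$.

Fewer than $2\ell$ buckets are discarded. Hence $W(p)\ge w(\mathcal D(q,p))$ for all $p$ within distance $c_1$. Also, each remaining bucket has weight at most $32HZ/\pi$. A round accepts such a point $p$ with probability exactly $w(\mathcal D(q,p))/\sum_{p'}W(p')$, and it accepts some point with probability at least $\pi/(32HL)$. The query thus ends in time with high probability, and its result is a $w$-sample.

Condition on a construction for which these events hold for all $n$ queries. Each query uses fresh random bits. Given the radii, the points are therefore independent and uniform in their balls. All radii lie in $[r_j,c_1r_j]\subseteq[1,c]$. ∎

For large $c$, the choice $g=\lceil3/\varepsilon\rceil$ and $\theta=\varepsilon/3$ gives space $n^{1+\varepsilon}$ and exponent $O_\varepsilon(c^{-2/g})$. For $g=1$, buckets have at most $n$ points, so the space is $n^{2+\theta+o(1)}$. This gives exponent $O(1/(\sigma c^2))$ for $\sigma,c\ge2$.

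## 6 Lower bounds

We define a labeling problem that is hard in the probing model, and then show that every impartial data structure solves it.

### 6.1 The label problem

Take integers $m>J$, a number $\alpha$ with $1/\alpha\in\{2,\dots,J\}$, and a constant $\delta\in(0,1]$. Put $N=m^{4J+2}$ and $d=\lceil J^4\ln^2N\rceil$. Consider the complete $m^2$-ary tree of height $J$. Assign to each $i\in[N]$ a leaf $v(i)$ and a *label* $h(i)\in[m]$, so that each of the $\sqrt N$ possible pairs is used $\sqrt N$ times.

For $z\in\{\pm1\}^d$, let $\mu_z$ be the product distribution on $\{\pm1\}^d$ with mean $\alpha z$.

- The data consist of independent uniform centers $z_1,\dots,z_m\in\{\pm1\}^d$ and, given these, independent points $x_i\sim\mu_{z_{h(i)}}$.
- To generate a query, pick $I\in[N]$ uniformly. Obtain $y$ from $x_I$ by resampling each coordinate from $\mu_{z_{h(I)}}$, independently with probability $\delta$.
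- Given $(v(I),y)$, the algorithm must output $h(I)$.

An algorithm could look for the center, which is hard when $\alpha$ is small. It could also look for $x_I$, which is hard when the memory is small. The next two lemmas show that nothing else helps.

Fix a deterministic algorithm with $k$ probes. We may assume $\Sigma\ge m$ and $\omega\ge\log_2(k\Sigma)$. For given data and memory, let $P_\delta$ be its success probability over the query. The value $P_1$ corresponds to a *fresh* query, with $y\sim\mu_{z_{h(I)}}$ independent of the $x_i$.

We use two forms of hypercontractivity [18, Chapters 9 and 10]. Let $T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. For the uniform measure $u$ on the cube, $\|T_\alpha f\|_2\le\|f\|_{1+\alpha^2}$. Hence
$$\mathrm E_z\,\mu_z(A)^2\le u(A)^{2-2\alpha^2}.\tag{3}$$
Next, let $\mu$ be a product measure in which each value of each coordinate has probability at least $1/4$. For $s>2$ and $0\le\rho\le(s-1)^{-1/2}4^{1/s-1/2}$, we have $\|T_\rho f\|_2\le\|f\|_{s/(s-1)}$. The values $s=2+\delta$ and $\rho=1-\delta$ are admissible, and they give
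$$\mathrm E_\mu(T_{1-\delta}\mathbf 1_A)^2\le\mu(A)^{1+\delta/3}.\tag{4}$$

We also need a standard uniform deviation bound.

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent. For each string $\zeta$ in a prefix-free set, let $f_{\zeta,1},\dots,f_{\zeta,N}$ take values in $[0,1]$. With probability at least $1-1/N$, every $\zeta$ satisfies*
$$\sum_if_{\zeta,i}(X_i)\le2\sum_i\mathrm Ef_{\zeta,i}(X_i)+|\zeta|+\ln N.$$

*Proof.* Since $e^f\le1+2f$ on $[0,1]$, Markov's inequality shows that $\zeta$ fails with probability at most $e^{-|\zeta|}/N$. Sum these bounds using Kraft's inequality. ∎

### 6.2 Fresh queries

**Lemma 4.** *The expectation over the centers of the maximum of $P_1$ over all memories is $O(k^2\omega\,\Sigma^{4k\alpha^2}/\sqrt m)$.*

*Proof.* The leaf $v(I)$ is independent of $(h(I),y)$, so it suffices to treat a fixed leaf. Regard the output as a $(k+1)$-st address. For a given memory, let $\mathcal P_j$ be the partition of the cube according to the first $j$ addresses. It has at most $\Sigma^j$ parts. For $j\le k$, a part $A\in\mathcal P_j$ and its children in $\mathcal P_{j+1}$ are determined by a transcript $\zeta$ of $O(k\omega)$ bits, which lists the $j$ addresses and their contents.

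Call a set $A$ *hot for $z$* if $\mu_z(A)>\sqrt m\,u(A)$. The whole cube is not hot. For a transcript $\zeta$ with nonempty part $A$, let $f_\zeta(z)=0$ if $A$ is hot. Otherwise let
$$f_\zeta(z)=\frac1{\sqrt m\,u(A)}\sum_{\text{hot children }A'}\mu_z(A')\in[0,1].$$
A hot child satisfies $\mu_z(A')\le\mu_z(A')^2/(\sqrt m\,u(A'))$. By (3),
$$\mathrm E_zf_\zeta(z)\le\frac1{m\,u(A)}\sum_{\text{children }A'}u(A')^{1-2\alpha^2}.$$
By Lemma 3, with probability at least $1-1/m$ all transcripts satisfy $\sum_hf_\zeta(z_h)\le2m\,\mathrm Ef_\zeta+O(k\omega)$. Assume this, and take any memory. The probability that the part containing $y$ first becomes hot for $z_{h(I)}$ at step $j+1$ is at most
$$\frac1m\sum_{A\in\mathcal P_j}\sqrt m\,u(A)\sum_hf_{\zeta(A)}(z_h)\le\frac{2\sum_{A'\in\mathcal P_{j+1}}u(A')^{1-2\alpha^2}+O(k\omega)}{\sqrt m}.$$
By concavity, the sum in the numerator is at most $\Sigma^{2\alpha^2(j+1)}\le\Sigma^{4k\alpha^2}$.

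Each final part has a single output. So the probability of succeeding in a final part that is not hot is at most $\frac1m\sum_A\sqrt m\,u(A)=1/\sqrt m$. Adding these bounds over $j\le k$ proves the lemma. ∎

### 6.3 Queries near the data

**Lemma 5.** *Let $\beta=\delta/(60k)$, and suppose that $\omega\le N^\beta$ and $\Sigma\omega\le N^{1+\beta}$. Fix the centers. With probability at least $1-1/N$ over the $x_i$, every memory satisfies*
$$P_\delta\le2P_1+O(kN^{-\beta}).$$

*Proof.* Let $\nu_{i,x}$ be the law of the query given $I=i$ and $x_i=x$. Write $\mathrm E_x$ for expectation over a fresh $x\sim\mu_{z_{h(i)}}$. Let $\bar\nu_i=\mathrm E_x\nu_{i,x}$, and let $\bar\nu=\frac1N\sum_i\bar\nu_i$ be the law of a fresh query. Each $\bar\nu_i$ is shared by $\sqrt N$ indices, so $\bar\nu_i\le\sqrt N\,\bar\nu$. By (4), every set $A$ of queries with $\bar\nu(A)\le N^{-3/4}$ satisfies
$$\frac1N\sum_i\mathrm E_x\,\nu_{i,x}(A)^2\le\frac1N\sum_i\bar\nu_i(A)^{1+\delta/3}\le N^{-\delta/12}\,\bar\nu(A).\tag{5}$$

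*Sampling cells.* Given a memory, let $A_{j,a}$ be the set of queries whose $j$-th probe has address $a$. Call $(j,a)$ *large* if $\bar\nu(A_{j,a})>N^{-3/4}$, and *small* otherwise. Select all large pairs, and select each small pair independently with probability $\phi=N^{-2\beta}$. Let $\zeta$ be a prefix-free encoding of the selected pairs, their contents, and whether they are large. Then
$$\mathrm E|\zeta|=O\big(k\omega(N^{3/4}+\phi\Sigma)\big)=O(kN^{1-\beta}).$$

For a query, let $W_j=0$ if one of its first $j$ probes is not selected. Otherwise let $W_j=\phi^{-s}$, where $s$ is the number of small pairs among these probes. Define
$$F_j(i,x)=\int\mathbf 1_{\text{output}=h(i)}\,W_j\,d\nu_{i,x},\qquad V_j(i,x)=\sum_{a:\,(j,a)\text{ small}}\Big(\int_{A_{j,a}}W_{j-1}\,d\nu_{i,x}\Big)^2.$$
Let $f_{\zeta,i}(x)=1$ if some $V_j(i,x)$ exceeds $\phi^2$, and let $f_{\zeta,i}(x)=\min(F_k(i,x),1)$ otherwise.

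This function depends on the memory only through $\zeta$, because the algorithm can be simulated from $\zeta$ as long as the weight is nonzero. We may therefore assume that the conclusion of Lemma 3 holds for these functions. Now fix any memory.

*Comparison with $P_\delta$.* For fixed $i$ and $x$, the sequence $F_0,\dots,F_k$ is a martingale with respect to the selections in rounds $1,\dots,k$. The value $V_j$ is known before round $j$, and the $j$-th increment has conditional variance at most $V_j/\phi$.

Stop the martingale before the first round with $V_j>\phi^2$. Its final value $F$ satisfies $\mathrm E_\zeta|F-F_0|\le\sqrt{k\phi}$. Since $F_0\le1$, we always have $f_{\zeta,i}(x)\ge F_0-|F-F_0|$. Consequently
$$P_\delta=\frac1N\sum_iF_0(i,x_i)\le\mathrm E_\zeta\frac1N\sum_if_{\zeta,i}(x_i)+\sqrt k\,N^{-\beta}.$$

*Comparison with $P_1$.* We have $f_{\zeta,i}\le F_k+\phi^{-2}\sum_jV_j$. Moreover, $\mathrm E_\zeta F_k=F_0$ and $W_{j-1}\le\phi^{-(k-1)}$. Using (5),
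$$\mathrm E_\zeta\frac1N\sum_i\mathrm E_xf_{\zeta,i}(x)\le P_1+k\phi^{-2k}N^{-\delta/12}=P_1+kN^{-k\beta}.$$
Lemma 3 links the last two displays, with a factor $2$ and an additive error of $(\mathrm E|\zeta|+\ln N)/N=O(kN^{-\beta})$. ∎

### 6.4 An impartial answer reveals the label

Let $\tau=2$ for Euclidean space and $\tau=1$ for Hamming space.

**Lemma 6.** *Suppose $J\ge3c\delta^{1/\tau}/\alpha$, and let $m\to\infty$. The data can be mapped to a set $S$ of $n=Nm(Jd)^{O(1)}$ labeled points in dimension $(Jd)^{O(1)}$, and the query can be mapped separately to a point $q$. The label of a point depends only on its index. For a fixed $r$, the following hold with probability $1-o(1)$:*

*(a) $B_S(q,r)\ne\emptyset$;*

*(b) on every sphere around $q$ of radius at most $cr$, at least half of the points of $S$ have label $h(I)$.*

*Proof.* Let $\epsilon=C\sqrt{\ln N/d}=o(J^{-2})$ for a large constant $C$. Fix a vector in $\{\pm1\}^d$ for each tree node, such that distinct nodes have inner product at most $\epsilon d$ in absolute value. Random vectors have this property. For $1\le j\le J$, let $e_j(v)$ be the vector of the ancestor of the leaf $v$ at height $j-1$.

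By Hoeffding's inequality, with probability $1-o(1)$ all of the following hold up to an error of $\epsilon d$:
$$\langle y,z_h\rangle=\alpha d\,\mathbf 1_{h=h(I)},\qquad\langle y,x_I\rangle\ge(1-\delta)d,\qquad\langle y,x_i\rangle=0\ \text{ if }h(i)\ne h(I).$$
Put $a=2/\alpha$, and let $l_i$ be the height of the lowest common ancestor of $v(i)$ and $v(I)$. Call a point *wrong* if its label is not $h(I)$.

*Euclidean space.* Define
$$\Phi(x,v)=\big(ax,\ \sqrt1\,e_1(v),\ \sqrt3\,e_2(v),\ \dots,\ \sqrt{2J-1}\,e_J(v)\big),$$
and let $q=\Phi(y,v(I))$. Each index $i$ gives a *base point* $\Phi(x_i,v(i))$ with label $h(i)$. For each $h\in[m]$ and $j\in[J]$, it also gives a *beacon* $(i,h,j)$ with label $h$. The beacon is obtained from the base point by replacing $ax_i$ with $jz_h$ and setting the first $j$ tree blocks to zero. Up to $o(1)$, the distances are as follows.

| Point | $\mathcal D(q,\cdot)^2/d$ |
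|---|---|
| base point $I$ | at most $2a^2\delta$ |
| wrong base point $i$ | $2a^2+2l_i^2$ |
| beacon $(i,h,j)$ | $a^2+2\max(j,l_i)^2-4j\,\mathbf 1_{h=h(I)}$ |

Take $r^2=3a^2\delta d$. Then (a) holds, and $(cr)^2<2J^2d$. Define the *tier* of a base point as $l_i$ and the tier of a beacon as $\max(j,l_i)$.

In the units of the table, a wrong point of tier $t$ has value at least $a^2+2t^2$. Every beacon $(i,h(I),t+1)$ with $l_i\le t+1$ has value $a^2+2t^2-2$, and so it is strictly closer.

*Hamming space.* Let $\Phi(x,v)$ consist of $a$ copies of $x$ followed by $e_1(v),\dots,e_J(v)$. Define the query and the base points as before. The beacon $(i,h)$ is $\Phi(z_h,v(i))$, with label $h$. Up to $o(1)$, the distances are as follows.

| Point | $2\mathcal D(q,\cdot)/d$ |
|---|---|
| base point $I$ | at most $a\delta$ |
| wrong base point $i$ | $a+l_i$ |
| beacon $(i,h)$ | $a+l_i-2\cdot\mathbf 1_{h=h(I)}$ |

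Take $r=3a\delta d/4$. Then (a) holds, and $2cr/d\le J$. Every point has tier $l_i$. Again, each beacon $(i,h(I))$ with $l_i\le t+1$ is strictly closer than any wrong point of tier $t$.

*Balls.* In either metric, consider a ball around $q$ of radius at most $cr$ that contains a wrong point. Let $t$ be the largest tier of a wrong point in it. The bounds on $cr$ give $t<J$. Put $n_t=|\{i:l_i\le t\}|$. The ball contains at most $(1+mJ)n_t\le m^2n_t$ wrong points. It contains at least $n_{t+1}=m^2n_t$ beacons with label $h(I)$. So (b) holds for balls.

*Spheres.* To make the points distinct, append distinct binary tags of equal weight and length $O(\log N)$, with zeros for the query. This adds the same integer $o(d)$ to every value of $\mathcal D^\tau$.

All values of $\mathcal D(q,\cdot)^\tau$ are integers. Replace each point by copies numbered $u=0,\dots,\lfloor(cr)^\tau\rfloor$. Append to copy $u$ the coordinate $\sqrt u$ in Euclidean space, or $u$ in unary in Hamming space, again with zeros for the query. A nonempty sphere of radius at most $cr$ now contains exactly one copy of each original point in the ball of the same radius. This proves (b). ∎

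### 6.5 The trade-off

Run a $\Gamma$-impartial structure of width $T$ and depth $k$ on this instance. On each sphere, the points with label $h(I)$ carry at least a $1/(2\Gamma)$ fraction of the sum of the $\gamma_p$. So the answer has label $h(I)$ with probability at least $1/(5\Gamma)$.

Some thread therefore names a point with this label with probability at least $1/(5\Gamma T)$. Fixing the random bits turns that thread into a deterministic $k$-probe algorithm for the label problem. Lemmas 4 and 5 give
$$\frac1{\Gamma T}=O\!\left(\frac{k^2\omega\,\Sigma^{4k\alpha^2}}{\sqrt m}+kN^{-\delta/(60k)}\right).\tag{6}$$
If $\delta=1$, then Lemma 5 and its hypotheses are not needed, and the second term is absent.

**Theorem 5.** *Fix $c\ge2$, $\sigma\ge0$ and $k\ge1$. Consider an $n^{o(1)}$-impartial data structure of width $T$ and depth $k$, with $n^{1+\sigma+o(1)}$ cells of $n^{o(1)}$ bits. For infinitely many $n$, and already in dimension $\log^{O(1)}n$, we have $T\ge n^\rho$, where*
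$$\rho=\Omega\!\left(\frac1{k^2(c+\sigma c^2)}\right)\quad\text{in Euclidean space,}$$
$$\rho=\Omega\!\left(\frac1{k^3(c^{2/3}+\sigma^2c^2)}\right)\quad\text{in Hamming space, for }\sigma\le1.$$
*The implied constants are absolute.*

*Proof.* By adding unused memory, we may assume $\sigma\ge c^{-2\tau/(\tau+2)}$. This threshold is $1/c$ in Euclidean space and $c^{-2/3}$ in Hamming space. Choose
$$\delta=\min(1,120k\sigma),\qquad A=\lceil3c\delta^{1/\tau}\rceil,\qquad1/\alpha=128k\lceil1+\sigma\rceil A,\qquad J=A/\alpha,$$
and let $m\to\infty$. Lemma 6 applies with $n=m^{4J+3+o(1)}$. Thus $\Sigma\le m^{8J(1+\sigma)}$, and
$$\Sigma^{4k\alpha^2}\le m^{32k(1+\sigma)A\alpha}\le m^{1/4}.$$

Suppose $\delta<1$. Then $\sigma<1$, and $\beta=2\sigma$ in Lemma 5. Also $J\sigma\ge A^2\sigma\ge c^2\sigma^{1+2/\tau}\ge1$. Hence $n\le N^{1+\sigma/4}$ and $\Sigma\omega\le N^{1+2\sigma}$ for large $m$, as Lemma 5 requires. Moreover, $N^{-\beta}\le1/m$.

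Whether or not $\delta=1$, equation (6) now gives $T\ge m^{1/4-o(1)}=n^{\Omega(1/J)}$. Since $c\delta^{1/\tau}\ge1$, we have $J=O(k(1+\sigma)c^2\delta^{2/\tau})$. This is $O(k^2\sigma c^2)$ for $\tau=2$. It is $O(k^3\sigma^2c^2)$ for $\tau=1$ and $\sigma\le1$. ∎

For constant $k$, these bounds match Theorems 2 and 3 up to constant factors in the exponents. The same instance also gives a bound with no restriction on adaptivity.

**Theorem 6.** *Fix any $c>1$. In Euclidean or Hamming space of polylogarithmic dimension, every $O(1)$-impartial cell-probe data structure with $n^{O(1)}$ cells of $\log^{O(1)}n$ bits makes $\Omega(\log n/\log\log n)$ probes in the worst case, for infinitely many $n$.*

*Proof.* Take $T=1$, $\delta=1$ and $A=\lceil3c\rceil$. Let $J\to\infty$ through multiples of $A$, and put $\alpha=A/J$ and $m=J^C$ for a large integer constant $C$. Then $\log n=\Theta(J\log m)$, so $J=\Theta(\log n/\log\log n)$.

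We have $\Sigma\le m^{C'J}$ for some constant $C'\ge1$. If $k\le J/(16C'A^2)$, then $\Sigma^{4k\alpha^2}\le m^{1/4}$. Also $k^2\omega\le J^{C''}$ for large $J$, where $C''$ does not depend on $C$. Choosing $C>4C''$ makes the right side of (6) tend to zero, a contradiction. ∎

## 7 Conclusion

Equal treatment of equidistant points can be guaranteed on every data set with a query exponent polynomially small in $c$. For structures of constant depth, it cannot be guaranteed at the speed of ordinary approximate search. The balanced exponent rises from $O(1/c^2)$ to $\Theta(1/c)$ in Euclidean space, and from $O(1/c)$ to $\Theta(c^{-2/3})$ in Hamming space. For large $c$, the unequal treatment observed in [6] is therefore unavoidable for any such structure with the time and space of LSH.

It remains open whether our exponents can be reached with nearly-linear construction time. It would also be interesting to find the leading constants, and the exponents for $\ell_p$ with $1<p<2$.

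## References

[1] A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272, 2026.

[2] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

[3] A. Andoni, P. Indyk, M. Pătraşcu. On the optimality of the dimensionality reduction method. FOCS 2006.

[4] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[5] M. Aumüller, S. Har-Peled, S. Mahabadi, R. Pagh, F. Silvestri. Sampling a near neighbor in high dimensions: Who is the fairest of them all? ACM TODS, 2022.

[6] M. Aumüller, R. Pagh, F. Silvestri. Fair near neighbor search: Independent range sampling in high dimensions. PODS 2020. arXiv:1906.01859.

[7] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.

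[8] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.

[9] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA 2017.

[10] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.

[11] S. Har-Peled, S. Mahabadi. Near neighbor: Who is the fairest of them all? NeurIPS 2019.

[12] X. Hu, M. Qiao, Y. Tao. Independent range sampling. PODS 2014.

[13] P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. STOC 1998.

[14] M. Kapralov. Smooth tradeoffs between insert and query complexity in nearest neighbor search. PODS 2015.

[15] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.

[16] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.

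[17] R. Neal. Slice sampling. Annals of Statistics, 2003.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[19] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

[20] M. Thorup, U. Zwick. Approximate distance oracles. J. ACM, 2005.
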